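\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round,comma]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{center}
{\Large\bf A two-step inequality for Viterbi alignments\\[2pt]
in two-state hidden Markov models}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\large\bf Abstract}

\smallskip
\noindent A new observation of a hidden Markov model can alter the whole of
its most likely hidden path, the Viterbi alignment. Certain blocks of
observations, called strong barriers, fix the preceding part of the alignment
for good. Lember and Koloydenko proved that, with two hidden states and
distinct emission distributions, such blocks almost surely occur infinitely
often, and they identified a state that the blocks enforce. Their proof treats
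three types of transition matrices separately. We derive the whole theorem
from one inequality, valid for all three types, which bounds the ratio of the
Viterbi scores after two steps. The same argument places the enforced state at
the end of the block and allows a zero transition probability.

\bigskip
\noindent{\large\bf Keywords}

\smallskip
\noindent Hidden Markov model, Viterbi alignment, strong node, strong barrier

\section{Introduction}

Let $Y_1,Y_2,\ldots$ be an irreducible aperiodic Markov chain on $S=\{a,b\}$,
with transition probabilities $p_{ij}$ and any initial distribution $\pi$.
Thus $p_{ab}$, $p_{ba}$ and $\max\{p_{aa},p_{bb}\}$ are positive. Given the
chain, the observations $X_1,X_2,\ldots\in\X=\mathbb{R}^d$ are independent,
and $X_u$ has law $P_{Y_u}$. We assume $P_a\ne P_b$, and call $(Y,X)$ a
two-state hidden Markov model (HMM).

A Viterbi alignment of $x_{1:n}=(x_1,\ldots,x_n)$ is a hidden path of maximal
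posterior probability. Convergence of the alignments as $n\to\infty$ was
studied, under additional assumptions, in \citep{CR,C}. One way to prove
convergence is to find infinitely many \emph{nodes}, at which the alignment is
settled regardless of the future. Nodes are in turn supplied by
\emph{barriers}, blocks of observations that contain a node regardless of the
past \citep{LK08}. The main result of \citep[Theorem~4.1]{LK07} says that
almost every realization of a two-state HMM has infinitely many strong
barriers, and it specifies the state of their nodes. We give a short proof of
this result, stated below as Theorem~\ref{main}.

The only earlier proof of the full statement that we know is the original one.
It splits according to the sign of $p_{aa}-p_{ba}$. In each of the two
nontrivial cases, it first finds some strong node by contradiction, and then
analyses neighbouring observations to obtain a node of the required state. The
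theorems for an arbitrary number of states in \citep[Lemma~3.1]{LK10} and
\citep[Corollary~4.1]{LS} do not contain the two-state result. They use a
weaker notion of node (of higher order), and they impose on every state a
condition that a two-state HMM can violate.

Several of our ingredients come from these works. The sets $\X_a,\X_b$ below,
constant and alternating blocks of observations, and the description of nodes
by the ratio of the scores all appear in \citep{LK07}. Steering the alignment
with observations that favour a cycle of states is the idea of \citep{LK10},
and \citet{LS} use blocks on which returning to one fixed state dominates the
alternatives. Cycles of maximal mean weight play a similar role in the loss of
memory of max-plus matrix products \citep{Ma,Me}. For the symmetric binary
model, an exact scalar form of the Viterbi recursion is analysed in \citep{AG}.

What we add is the estimate \eqref{key}. It rests on the remark that, whatever
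the type of the transition matrix, the state with the larger holding
probability starts a most probable round trip of length two. Taking the
observations two at a time therefore removes the cases and leads directly to a
node of the required state. No result of the works above is used in the proof.

\section{Preliminaries}\label{sec:prelim}

Let $f_a,f_b$ be densities of $P_a,P_b$ with respect to a $\sigma$-finite
measure $\lambda$. A path $y_{1:n}$ has likelihood
$\pi_{y_1}f_{y_1}(x_1)\prod_{u=2}^n p_{y_{u-1}y_u}f_{y_u}(x_u)$. The
\emph{score} $\delta_u(j)$ is the largest likelihood of a path $y_{1:u}$ with
$y_u=j$, so that
\begin{equation}\label{rec}
\delta_1(j)=\pi_jf_j(x_1),\qquad
\delta_{u+1}(j)=\max_{i\in S}\delta_u(i)\,p_{ij}\,f_j(x_{u+1}).
\end{equation}
Call $x_{1:n}$ \emph{admissible} if some path has positive likelihood. Initial
segments of an admissible sequence are admissible. Almost surely every
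$X_{1:n}$ is admissible, because its density is the sum of the likelihoods.

As in \citep{LK07}, the observation $x_u$ is a \emph{strong $a$-node} if
\begin{equation}\label{node}
\delta_u(a)p_{aa}>\delta_u(b)p_{ba}\quad\text{and}\quad
\delta_u(a)p_{ab}>\delta_u(b)p_{bb}.
\end{equation}
A block $z_{1:M}$ is a \emph{strong $a$-barrier} if, in every admissible
sequence $(x_{1:m},z_{1:M})$ with $m\ge0$, one of the $z_i$ is a strong
$a$-node. The definitions for $b$ are symmetric, and a \emph{strong barrier}
is a block that always contains a strong node of one state or the other.
Admissibility is implicit in \citep{LK07}, since \eqref{node} cannot hold once
both scores have vanished. In the setting of that paper, where all $\pi_i$ and
$p_{ij}$ are positive, it excludes only observations with $f_a(x)=f_b(x)=0$.

Let us recall why strong nodes yield an infinite alignment. The Viterbi
algorithm takes $v_n$ to maximize $\delta_n$ and then, going backwards, takes
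$v_u$ to maximize $i\mapsto\delta_u(i)p_{iv_{u+1}}$. Break ties in favour of
a fixed state. If $x_u$ is a strong $s$-node, then $v_u=s$ for every $n>u$, and
so $v_{1:u}$ is determined by $x_{1:u}$. Hence, if there are infinitely many
strong nodes, every entry of the alignment is eventually constant in $n$.

\section{Main results}

\subsection{The two-step inequality}

Label the states so that $p_{aa}\ge p_{bb}$; in particular, $p_{aa}>0$. Choose
$c\in S$ to maximize the probability of the round trip $a\to c\to a$, and put
\[
\mu:=p_{ac}p_{ca}=\max\{p_{aa}^2,\,p_{ab}p_{ba}\},\qquad
\tau:=\frac{p_{aa}p_{ab}}{\mu}
=\min\Big\{\frac{p_{ab}}{p_{aa}},\frac{p_{aa}}{p_{ba}}\Big\}.
\]
Both numbers are positive. Since $p_{bb}\le p_{aa}$, the two-step paths that
end in $b$ satisfy
\begin{equation}\label{paths}
p_{al}p_{lb}\le p_{aa}p_{ab}=\tau\mu,\qquad p_{bl}p_{lb}\le\mu
\qquad(l\in S).
\end{equation}
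Whenever $\delta_u(a)>0$, write $r_u:=\delta_u(b)/\delta_u(a)$. Our aim is to
push this ratio below $\tau$, because
\begin{equation}\label{threshold}
r_u<\tau\quad\Longrightarrow\quad x_u\text{ is a strong $a$-node}.
\end{equation}
Indeed, $r_u<\tau$ gives $r_up_{ba}<p_{aa}$ and
$r_up_{bb}\le r_up_{aa}<p_{ab}$, which is \eqref{node}.

As $P_a\ne P_b$ and $\int(f_a-f_b)\,d\lambda=0$, we have $P_a(f_a>f_b)>0$ and
$P_b(f_b>f_a)>0$. We can therefore fix $\theta\in(0,1)$ so close to $1$ that
the sets
\[
\X_a:=\{x:f_b(x)<\theta f_a(x)\},\qquad
\X_b:=\{x:f_a(x)<\theta f_b(x)\}
\]
satisfy $P_a(\X_a)>0$ and $P_b(\X_b)>0$.

\begin{lemma}\label{twostep}
If $\delta_u(a)>0$ and $(x_{u+1},x_{u+2})\in\X_c\times\X_a$, then
$\delta_{u+2}(a)>0$ and
\begin{equation}\label{key}
r_{u+2}\le\theta\max\{\tau,r_u\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $x=x_{u+1}$ and $x'=x_{u+2}$. Two applications of \eqref{rec} give
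\[
\delta_{u+2}(j)=\max_{i,l\in S}\delta_u(i)\,p_{il}p_{lj}\,f_l(x)f_j(x').
\]
For $j=a$, keep only the term $i=a$, $l=c$. For $j=b$, bound every term using
\eqref{paths} and $f_l(x)\le f_c(x)$. This yields
\begin{align*}
\delta_{u+2}(a)&\ge\delta_u(a)\,\mu f_c(x)f_a(x')>0,\\
\delta_{u+2}(b)&\le\max\{\tau\delta_u(a),\delta_u(b)\}\,\mu f_c(x)f_b(x').
\end{align*}
Divide, and use $f_b(x')<\theta f_a(x')$.
\end{proof}

\subsection{Barriers}

Let $\epsilon:=\min\{p_{aa},p_{ba}\}>0$, fix $k\ge1$ with
$\theta^k<\epsilon\tau$, and set
\[
B:=(\X_c\times\X_a)^k\subset\X^{2k}.
\]

\begin{lemma}\label{barrier}
Every block in $B$ is a strong $a$-barrier, with a strong $a$-node at its last
observation.
\end{lemma}

\begin{proof}
Let $x_{1:m+2k}$ be admissible, with $m\ge0$ and $x_{m+1:m+2k}\in B$. Then
$D:=\max_i\delta_{m+1}(i)>0$ and $x_{m+2}\in\X_a$. By \eqref{rec},
\[
\delta_{m+2}(a)\ge\epsilon Df_a(x_{m+2})>0,\qquad
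\delta_{m+2}(b)\le Df_b(x_{m+2}),
\]
so $r_{m+2}\le\theta/\epsilon$. Applying Lemma~\ref{twostep} to the remaining
$k-1$ pairs gives
\[
r_{m+2k}\le\max\{\theta\tau,\ \theta^k/\epsilon\}<\tau,
\]
and \eqref{threshold} finishes the proof.
\end{proof}

\begin{lemma}\label{often}
Almost surely, blocks from $B$ occur infinitely often in $X_1,X_2,\ldots$.
\end{lemma}

\begin{proof}
From either state, the next $2k+1$ states of the chain are
$a,c,a,\ldots,c,a$ with probability at least $\epsilon\mu^k$. Hence, for every
$t\ge1$,
\[
\mathbf{P}(X_{t+2:t+2k+1}\in B\mid X_{1:t},Y_{1:t})\ge
\eta:=\epsilon\big(\mu P_c(\X_c)P_a(\X_a)\big)^k>0.
\]
By successive conditioning, the probability that none of the first $N$
disjoint windows of length $2k+1$ after time $t$ ends in a block from $B$ is
at most $(1-\eta)^N$, which tends to $0$. So almost surely such a block occurs
after every $t$.
\end{proof}

\section{Conclusion}

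We can now read off the theorem of \citet{LK07} in its original form.

\begin{theorem}\label{main}
With probability one, the observations of a two-state HMM contain infinitely
many strong barriers. More precisely, they contain infinitely many strong
$s$-barriers for each state $s$ such that
\begin{enumerate}[a)]
\item $p_{ss}=\max\{p_{aa},p_{bb}\}$, if $p_{aa}\ge p_{ba}$;
\item $p_{ts}=\max\{p_{ab},p_{ba}\}$ for some $t\in S$, if $p_{aa}<p_{ba}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Any state $s$ that maximizes $p_{ss}$ can be labelled $a$, so
Lemmas~\ref{barrier} and~\ref{often} give infinitely many strong $s$-barriers.
It remains to see that b) also names such a state. There $p_{aa}<p_{ba}$, and
hence $p_{bb}<p_{ab}$, which forces $t\ne s$. Thus $p_{ts}\ge p_{st}$, that is,
$p_{ss}=1-p_{st}\ge1-p_{ts}=p_{tt}$.
\end{proof}

By \S\ref{sec:prelim}, the infinite Viterbi alignment therefore exists almost
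surely. The proof gives slightly more than the theorem states. The node sits
at a known position, the end of the barrier, whereas in \citep{LK07} it is
only shown to lie somewhere in the block. Also, we never used $p_{bb}>0$.
\citet{LK07} take all transition probabilities to be positive, and \citet{LS}
point out that this does not follow from irreducibility and aperiodicity. The
argument above covers the remaining chains as well.

\end{document}
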